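# Robustness Lost to a Time-Varying Measurement Delay in Predictor-Based Sliding Mode Control: Bounds of Exact Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness a predictor-based sliding motion can lose when a known measurement delay varies in time. The plant is linear, with an unstructured sector-bounded uncertainty. Its delayed state component has dimension $p$, and the delay ranges over $[0,h]$ at rate at most $r<1$. We compare the uncertainty tolerated under all such delays with the $H_\infty$ margin computed from constant delays in $[0,h]$. For every stabilizing surface, the margin shrinks by a factor of at most $1+4\sqrt p$. Factors arbitrarily close to $\sqrt p$ occur for every $r>0$. For the linear-quadratic optimal surface with unit weights, the worst-case factor has exact order $1+\ln p/\ln(2/r)$. The upper bounds do not depend on the system matrices or on $h$. The lower bounds come from periodic sliding motions of explicit plants, whose number of inputs grows with $p$.

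## 1 Introduction

Sensors in process plants and networked loops often report with a latency that changes during operation. Predictor feedback compensates a constant delay exactly when the model is exact [1, 2], and the method extends to known time-varying delays [3, 4]. Its sensitivity to errors in the assumed delay has been studied in [5, 6].

Pinto, Oliveira and Hsu [7] considered plants whose actuator state is measured immediately and whose process state is measured with a known time-varying delay. They combined an open-loop predictor with a super-twisting observer and a sliding mode controller. In their scheme, variation of the delay has no effect on the nominal sliding motion. It matters only when the model is uncertain. This raises a quantitative question: *if the sliding motion is robust for every constant delay in an interval, how much of that robustness survives when the delay moves within the interval?*

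Existing results give sufficient conditions for one system at a time. These include the Razumikhin condition of [7], matrix inequalities for discrete-time predictors [8], and input-output tests that treat the variation as a perturbation of a constant delay [9–11]. Frozen-time theorems [12, 13] transfer robustness from constant to varying parameters, with error terms that depend on the decay rates of the frozen systems. In general, stability for all constant delays does not imply stability for varying ones [14]. To our knowledge, no comparison that is uniform over plants has been given for predictor feedback.

This work gives such a comparison and finds its exact order. Relative to the constant-delay $H_\infty$ margin, the worst-case loss has order $\sqrt p$ over all stabilizing surfaces, whatever the rate bound $r\in(0,1)$. For the linear-quadratic (LQ) surface of Utkin and Young [15] with unit weights, it has order $1+\ln p/\ln(2/r)$. Thus a slower delay improves the worst-case order for the LQ surface, but not for arbitrary surfaces.

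The proofs borrow several classical ideas. The first destabilizing example uses a rotating frame, in the spirit of Markus and Yamabe [16]. The LQ analysis uses Kalman's return-difference identity [17]. It also adapts the dyadic splitting and the Hilbert-matrix example from the theory of triangular truncation [18]. Truncations of scalar Toeplitz and Hankel operators along straight lines were studied in [19]. Here the kernel is matrix-valued and the cut is a Lipschitz curve.

## 2 Problem Statement

Consider the system of [7],

$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1(u+d)+D_1\delta(x,t),\\
\dot x_2&=Bx_1+Ax_2+D\delta(x,t),\\
y(t)&=x_2(\phi(t)),\qquad \phi(t):=t-\tau(t),
\end{aligned}\tag{1}
$$

where $x=(x_1,x_2)$ and $x_2\in\mathbb R^p$. The predictor and the sliding variable are

$$
\hat x_2(t)=e^{A\tau(t)}y(t)+\int_{\phi(t)}^te^{A(t-\theta)}Bx_1(\theta)\,d\theta,\qquad s=x_1+K\hat x_2. \tag{2}
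$$

The matrices $A,B,D,K$ are called $A_{22},A_{21},D_2,S_2$ in [7]. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2(\mathbb R)$ norms and induced norms. The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_F$.

The following assumptions hold throughout.

- **(A.1)** The state $x_1$ is measured without delay, $B_1$ is invertible, and $|d(t)|\le\alpha$.
- **(A.2)** The delay $\tau:\mathbb R\to[0,h]$ is known and Lipschitz, with $|\dot\tau|\le r$ almost everywhere, where $0<r<1$.
- **(A.3)** The uncertainty is continuous and satisfies $|\delta(x,t)|\le\bar\delta|x|$.
- **(A.4)** The pair $(A,B)$ is controllable, $D\ne0$, and $\bar A:=A-BK$ is Hurwitz.

A *sliding motion* is a solution of (1), with history on $[t_0-h,t_0]$, such that $s(t)=0$ for $t\ge t_0$. On such a motion, the first equation of (1) only determines the equivalent control.

Let $\delta^*$ be the supremum of the values $\bar\delta$ for which the sliding dynamics are globally asymptotically stable for every $\tau$ and $\delta$ satisfying (A.2) and (A.3).

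For a constant delay $c$, let $G_c$ be the time-invariant operator from the signal $\delta$ to the state $x$ during sliding. It is written out in (6) below. Define

$$
\gamma:=\max_{0\le c\le h}\|G_c\|,\qquad \Pi:=\frac1{\gamma\delta^*}. \tag{3}
$$

The number $1/\gamma$ is the constant-delay $H_\infty$ margin: every $\bar\delta<1/\gamma$ is tolerated under every constant delay in $[0,h]$. We call $\Pi$ the *loss factor*.

The *LQ surface* is given by $K=B^TP$, where $P>0$ solves

$$
A^TP+PA-PBB^TP+I=0. \tag{4}
$$

It minimizes $\int|x|^2dt$ along nominal sliding motions [15].

Let $\Pi_{\rm all}(p,r)$ be the supremum of $\Pi$ over all plants and surfaces with $\dim x_2=p$. Let $\Pi_{\rm LQ}(p,r)$ be the same supremum restricted to LQ surfaces. The dimensions of $x_1$ and $\delta$ are unrestricted. Rescaling time shows that neither quantity depends on $h>0$. Our aim is to determine both up to absolute constants.

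## 3 Predictor and Sliding Dynamics

### 3.1 Control Law

Put $w(t)=\delta(x(t),t)$ and $\tilde x_2=x_2-\hat x_2$. As in [7], variation of constants gives

$$
\tilde x_2(t)=\int_{\phi(t)}^te^{A(t-\theta)}Dw(\theta)\,d\theta,\qquad
\dot{\hat x}_2=\bar A\hat x_2+Bs+(1-\dot\tau)e^{A\tau}Dw(\phi(t)). \tag{5}
$$

We first check that sliding can be enforced from measured signals. The control law of [7] is

$$
u=-B_1^{-1}\big[\hat\xi+(A_{11}+KB)x_1+(A_{12}+KA)\hat x_2+\rho\,{\rm sign}(s)\big],
$$

where $\hat\xi$ is the observer's disturbance estimate. It yields

$$
\dot s=-\rho\,{\rm sign}(s)+B_1d-\hat\xi+A_{12}\tilde x_2+D_1w+(1-\dot\tau)Ke^{A\tau}Dw(\phi(t)).
$$

Apply Gronwall's inequality to the $x_2$-equation, starting from $x_2(\phi(t))=y(t)$. The sum of the last three terms then has norm at most

$$
\rho_0(t)=\kappa_0\Big(|y(t)|+\max_{[\phi(t),t]}|x_1|\Big),
$$

where $\kappa_0$ depends only on the known data. The gain $\rho=1+\alpha\|B_1\|+|\hat\xi|+\rho_0$ gives $\frac d{dt}|s|\le-1$ while $s\neq0$. Sliding therefore begins in finite time. The rest of the paper concerns the sliding motion alone.

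### 3.2 Input-Output Description

Define

$$
k(\sigma)=Ke^{A\sigma}D,\qquad (E_\tau w)(t)=\int_0^{\tau(t)}k(\sigma)w(t-\sigma)\,d\sigma=K\tilde x_2(t).
$$

During sliding, $x_1=E_\tau w-Kx_2$ and $\dot x_2=\bar Ax_2+BE_\tau w+Dw$. The operator from $w$ to $x$ is therefore

$$
G_\tau=G_0+HE_\tau, \tag{6}
$$

where $G_0$ and $H$ are the stable time-invariant systems

$$
\begin{aligned}
G_0w&=(-K\xi,\ \xi),&\dot\xi&=\bar A\xi+Dw,\\
Hv&=(v-K\xi,\ \xi),&\dot\xi&=\bar A\xi+Bv.
\end{aligned}
$$

The operator $G_\tau$ is causal, and its kernel is bounded by a decaying exponential in $t-\theta$. Hence it acts both on $L^2$ and on bounded signals.

**Lemma 1.** *Let $\tau$ satisfy (A.2).*

*(a) If $\bar\delta\|G_\tau\|<1$, the sliding dynamics are globally asymptotically stable.*

*(b) Suppose that $\tau$ and a continuous signal $w$ have a common period, that $|w|\equiv1$, and that $|(G_\tau w)(t)|\ge\mu>0$ for all $t$. Then $\delta^*\le1/\mu$.*

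*Proof.* (a) Let $w=\delta(x(t),t)$ for $t\ge t_0$ and $w=0$ before $t_0$. Then $x=G_\tau w+g$ for $t\ge t_0$. The term $g$ comes from the history and satisfies $|g(t)|\le\kappa e^{-\lambda(t-t_0)}X$ for some $\kappa,\lambda>0$, where $X=\max_{[t_0-h,t_0]}|x|$. By causality, for every $T$,

$$
\|x\|_{L^2(t_0,T)}\le\frac{\|g\|}{1-\bar\delta\|G_\tau\|}.
$$

Thus $\|w\|$ is at most a constant times $X$. The exponential bound on the kernel now shows that $\sup|x|$ is at most a constant times $X$, and that $x(t)\to0$.

(b) Put $x^\circ=G_\tau w$ and $\delta(x,t)=w(t)x^\circ(t)^Tx/|x^\circ(t)|^2$. This uncertainty satisfies (A.3) with $\bar\delta=1/\mu$, and $x^\circ$ is a nonzero periodic sliding motion. $\square$

## 4 Arbitrary Sliding Surfaces

### 4.1 Stability Analysis

A disturbance acting at time $\theta$ first appears in the output at time $\phi^{-1}(\theta)$. Its effect on the state is exactly the effect it would have under the constant delay $\phi^{-1}(\theta)-\theta$. Moreover, the difference between two constant-delay responses factors through a $p$-dimensional signal. These two facts give the first result.

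**Theorem 1.** *Under (A.1)–(A.4),*

$$
\|G_\tau\|\le\Big(1+\sqrt{8(1+r)p}\Big)\gamma .
$$

*In particular, the sliding dynamics are globally asymptotically stable whenever $\bar\delta\gamma(1+4\sqrt p)\le1$.*

*Proof.* Let $\psi=\phi^{-1}$ and $c(\theta)=\psi(\theta)-\theta\in[0,h]$. Fix $z$ with $\|z\|=1$, put $v=H^*z$, and define

$$
f(\theta,c)=(G_0^*z)(\theta)+\int_0^ck(\sigma)^Tv(\theta+\sigma)\,d\sigma .
$$

The conditions $\phi(t)\le\theta\le t$ and $\theta\le t\le\psi(\theta)$ are equivalent. Therefore

$$
(G_\tau^*z)(\theta)=f(\theta,c(\theta)),\qquad G_c^*z=f(\cdot,c).
$$

In particular, $\|f(\cdot,c)\|\le\gamma$ for each $c\in[0,h]$.

For $|\nu|\le h$, let $\mathcal C_\nu=\{c: c\in[0,h],\ c+\nu\in[0,h]\}$, and set

$$
W_c=D^Te^{A^Tc},\qquad \eta_\nu(t)=\int_0^\nu e^{A^T\sigma}K^Tv(t+\sigma)\,d\sigma\in\mathbb R^p.
$$

For $c\in\mathcal C_\nu$ we have

$$
f(\theta,c+\nu)-f(\theta,c)=W_c\,\eta_\nu(\theta+c), \tag{7}
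$$

so $\|W_c\eta_\nu\|\le2\gamma$.

Let $\Sigma=\int\eta_\nu\eta_\nu^T\,dt$. Then $\eta_\nu(t)$ lies in the range of $\Sigma$ almost everywhere, and $\|W_c\Sigma^{1/2}\|_F=\|W_c\eta_\nu\|$. Consequently,

$$
|W_c\eta_\nu(t)|\le2\gamma\,|(\Sigma^{1/2})^\dagger\eta_\nu(t)|\qquad\text{for all }c\in\mathcal C_\nu,
$$

where $\dagger$ denotes the pseudo-inverse. Since $\|(\Sigma^{1/2})^\dagger\eta_\nu\|^2={\rm rank}\,\Sigma\le p$, we obtain

$$
\int\sup_{c\in\mathcal C_\nu}|W_c\eta_\nu(t)|^2dt\le4p\gamma^2. \tag{8}
$$

The average $\bar f=h^{-1}\int_0^hf(\cdot,c)\,dc$ has norm at most $\gamma$. By (7) and Jensen's inequality,

$$
|f(\theta,c(\theta))-\bar f(\theta)|^2\le\frac1h\int_{-h}^h\sup_{c\in\mathcal C_\nu}|W_c\eta_\nu(\psi(\theta))|^2d\nu .
$$

Integrate in $\theta$ and substitute $\theta=\phi(t)$. Using $\dot\phi\le1+r$ and (8), we get

$$
\|G_\tau^*z-\bar f\|^2\le8(1+r)p\gamma^2.
$$

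This proves the norm bound. Stability follows from Lemma 1(a), because $r<1$. $\square$

### 4.2 Destabilization by a Slow Delay

The order $\sqrt p$ is necessary even when the delay is the only time-varying element of the loop.

**Theorem 2.** *For every $p\ge1$ and $r\in(0,1)$, we have $\Pi_{\rm all}(p,r)\ge\sqrt p$. This bound is approached with a periodic delay and a scalar, time-invariant, Lipschitz uncertainty.*

*Proof.* Let $\Omega$ be a real skew-symmetric matrix with eigenvalues $i\omega_j$, where $\omega_j=2j-p-1$ for $j=1,\dots,p$. Choose a real unit vector $b$ whose component along each unit eigenvector has modulus $p^{-1/2}$. Explicitly, take $(\sqrt{2/p},0)$ in each rotation block and $p^{-1/2}$ in the zero block, if there is one.

For $a>0$ and small $\varepsilon>0$, set

$$
A=\Omega/\varepsilon,\quad B=A-\Omega+aI,\quad K=I,\quad D=b,\quad h=2\pi\varepsilon .
$$

Then $B$ is invertible and $\bar A=\Omega-aI$, so (A.4) holds. During sliding,

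$$
x=(-\hat x_2,\hat x_2)+(0,\tilde x_2).
$$

The map $w\mapsto\tilde x_2$ has gain at most $h$ in both $L^2$ and $L^\infty$.

For a constant delay, (5) shows that the squared gain from $w$ to $\hat x_2$ at frequency $\omega$ is

$$
\frac1p\sum_{j=1}^p\frac1{a^2+(\omega-\omega_j)^2}\le\frac1{pa^2}+1 .
$$

The inequality holds because at most one $\omega_j$ satisfies $|\omega-\omega_j|<1$. Hence

$$
\gamma\le\sqrt{2+2/(pa^2)}+2\pi\varepsilon. \tag{9}
$$

Now let $\vartheta$ be $2\pi$-periodic, equal to $t$ on $[0,2\pi-\sqrt\varepsilon]$, and decreasing linearly to zero on the rest of the period. The delay $\tau=\varepsilon\vartheta$ satisfies $|\dot\tau|\le2\pi\sqrt\varepsilon\le r$ for small $\varepsilon$.

Take $w\equiv1$ and $x=G_\tau w$. By (5), the bounded scalar signal $\chi=b^Te^{-\Omega t}\hat x_2$ satisfies

$$
\dot\chi=-a\chi+(1-\dot\tau)\,b^Te^{\Omega(\vartheta(t)-t)}b .
$$

The forcing term is bounded by $2$. Since $e^{2\pi\Omega}=I$, it equals $1-\varepsilon$ except on one interval of length $\sqrt\varepsilon$ in each period. Thus $\chi\to1/a$ uniformly as $\varepsilon\to0$, and

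$$
\mu:=\min_t|x(t)|\ge\sqrt2/a-o(1).
$$

The uncertainty $\delta(x)=\min\{1,|x|/\mu\}$ has sector bound $1/\mu$ and sustains this periodic motion. Together with (9), this gives

$$
\Pi\ge\frac\mu\gamma\ge\sqrt{\frac p{1+pa^2}}-o(1).
$$

Let $\varepsilon\to0$ and then $a\to0$. $\square$

The plant in this example depends on $r$, so there is no conflict with the slow-variation theorems [12, 13].

Past values of $y$ contain $x_2(t-h)$. One could therefore buffer the output to the constant delay $h$, as in [20], and keep the margin $1/\gamma$. Theorem 2 shows that feeding the predictor the most recent measurement instead can reduce this margin by a factor arbitrarily close to $\sqrt p$.

## 5 The LQ Sliding Surface

### 5.1 Stability Analysis

Define

$$
\Lambda(p,r)=1+\frac{\ln p}{\ln(2/r)} .
$$

The main step is an estimate for integration over a window of varying length.

**Lemma 2.** *Let $k(\sigma)=Ke^{A\sigma}D$ for arbitrary matrices with $A\in\mathbb R^{p\times p}$. Let $M=\max_{c,c'\in[0,h]}\|E_c-E_{c'}\|$. Every $\tau$ satisfying (A.2) obeys*

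$$
\|E_\tau\|\le21\,\Lambda(p,r)\,M .
$$

*Proof.* Write $1_I$ for multiplication by the indicator of $I$. We repeatedly use the following fact. If the sets $I_j$ are pairwise disjoint and the sets $J_j$ are pairwise disjoint, then

$$
\Big\|\sum_j1_{I_j}X_j1_{J_j}\Big\|\le\sup_j\|X_j\| . \tag{10}
$$

Since $E_0=0$, we also have $\|E_c\|\le M$ for all $c\in[0,h]$.

*Step 1: reduction to $\tau\le h/2$.* With $\tau_1=\min(\tau,h/2)$ and $\tau_2=\max(\tau,h/2)$,

$$
E_\tau=E_{\tau_1}+(E_h-E_{h/2})-(E_h-E_{\tau_2}).
$$

Reverse time in the output, and replace the input by $w(-\theta-h)$. These isometries turn $E_h-E_{\tau_2}$ into a window operator with kernel $k(h-\sigma)$ and delay $h-\tau_2(-t)\le h/2$. The new kernel has a realization of order $p$ and the same constant $M$. It therefore suffices to prove $\|E_\tau\|\le10\Lambda M$ when $\tau\le h/2$.

*Step 2: method of steps.* Each component of the open set $\{\tau>0\}$ is mapped onto itself by $\phi$. Choose points $t_j$, $j\in\mathbb Z$, in the component with $\phi(t_{j+1})=t_j$. Any finite limit of this sequence is a fixed point of $\phi$. Hence the intervals $I=[t_j,t_{j+1})$ tile the component.

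Each tile has length $\tau(t_{j+1})\le h/2$, and $\phi(I)$ is the preceding tile. Summing over the tiles of all components gives

$$
E_\tau=\sum_I1_IE_h1_I+\sum_IT_I,\qquad T_I:=1_IE_\tau1_{\phi(I)} .
$$

By (10), it remains to show that $\|T_I\|\le9\Lambda M$ for each tile.

On $I\times\phi(I)$ we have $0\le t-\theta\le h$. Thus $R=1_IE_h1_{\phi(I)}$ has kernel $Ke^{At}e^{-A\theta}D$ on this whole rectangle. Its rank is at most $p$ and its norm is at most $M$, so

$$
\|R\|_F^2\le pM^2. \tag{11}
$$

*Step 3: subdivision.* Define $T_{I'}$ in the same way for any subinterval $I'\subset I$. Split $I'$ into consecutive intervals $I_1,\dots,I_m$, and put $J_j=\phi(I_j)$. Since $\phi$ is increasing,

$$
T_{I'}=\sum_iT_{I_i}+S,\qquad S=\sum_{i<j}1_{I_i}E_h1_{J_j}.
$$

By (10),

$$
\|T_{I'}\|\le\max_i\|T_{I_i}\|+\|S\|. \tag{12}
$$

*Step 4: a bound for all $r$.* Take $m=2$, so that $\|S\|\le M$. Choose each cut to halve $\|1_{I'}R\|_F^2$. After $\lceil\log_2p\rceil$ rounds, (11) shows that every piece satisfies $\|T_{I'}\|\le\|1_{I'}R\|_F\le M$. Hence

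$$
\|T_I\|\le(2+\log_2p)M. \tag{13}
$$

If $r>1/4$, the right side is at most $3\Lambda M$.

*Step 5: the case $r\le1/4$.* Take $m=\lfloor1/r\rfloor\ge4$, and split $I'$ into pieces of equal length $\ell$. Let $c$ be the value of $\tau$ at the midpoint of $I'$. Then $|\tau-c|\le rm\ell/2\le\ell/2$ on $I'$.

If $t\in I_i$, $\theta\in J_j$ and $|i-j|\ge2$, then

$$
|\theta-\phi(t)|\ge(1-r)\ell>\ell/2.
$$

On these blocks, $\theta\ge\phi(t)$ is therefore equivalent to $\theta\ge t-c$. So $S$ differs from $1_{I'}E_c1_{\phi(I')}$ only on the three block diagonals $|i-j|\le1$. Each block of the difference is a block of $E_h-E_c$ or of $-E_c$. By (10), $\|S\|\le4M$.

It remains to bound the small pieces. Put $L=|I|$. Since $\tau=L$ at the right endpoint of $I$, we have $3L/4\le\tau\le5L/4$ on $I$. In particular, $L':=|\phi(I)|\ge3L/4$. Therefore

$$
\|R\|_F^2=\int_0^{L+L'}\min\{\sigma,L,L',L+L'-\sigma\}\,\|k(\sigma)\|_F^2\,d\sigma\ge\frac L4\int_{L/4}^{5L/4}\|k(\sigma)\|_F^2\,d\sigma .
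$$

Suppose $|I'|\le L/4$. On the support of the kernel of $T_{I'}$ we have $0\le\theta-\phi(t)\le5L/16$, so $t-\theta\in[L/4,5L/4]$. Using (11),

$$
\|T_{I'}\|_F^2\le|I'|\int_{L/4}^{5L/4}\|k(\sigma)\|_F^2\,d\sigma\le\frac{4|I'|}L\,pM^2 .
$$

After $n=1+\lceil\log_mp\rceil$ rounds, every piece has length at most $L/(4p)$, and hence $\|T_{I'}\|\le M$. By (12) and $m\ge\sqrt{2/r}$,

$$
\|T_I\|\le(4n+1)M\le(9+4\log_mp)M\le9\Lambda M. \qquad\square
$$

**Theorem 3.** *Under (A.1)–(A.4), the LQ surface satisfies*

$$
\|G_\tau\|\le43\,\Lambda(p,r)\,\gamma .
$$

*Its sliding dynamics are globally asymptotically stable whenever $43\Lambda(p,r)\gamma\bar\delta<1$.*

*Proof.* Along $\dot\xi=\bar A\xi+Bv$, equation (4) gives

$$
\frac d{dt}\,\xi^TP\xi=|v|^2-|v-K\xi|^2-|\xi|^2 .
$$

Integration over $\mathbb R$ shows that $H$ is an isometry. By (6), $\|E_c-E_{c'}\|=\|G_c-G_{c'}\|\le2\gamma$. Lemma 2 now gives $\|G_\tau\|\le\gamma+42\Lambda\gamma$, and Lemma 1(a) gives stability. $\square$

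Steps 1–4, up to (13), use only that $\phi$ is continuous and strictly increasing. For the LQ surface, the estimate $\|G_\tau\|\le(15+4\log_2p)\gamma$ therefore holds for every such delay with values in $[0,h]$, without a rate bound.

### 5.2 A Matching Lower Bound

We first construct a kernel whose varying window has a much larger gain than all its constant windows. We then realize this kernel by a plant with its LQ surface.

**Lemma 3.** *Let $N\ge2$, $0<r\le1/2$ and $h=3\pi r/2$. There is a real kernel $k(\sigma)=C_0e^{\Omega\sigma}D_0$, with $\Omega$ skew-symmetric of order $2N(N-1)$, that has the following properties.*

*(a) There are a $2\pi$-periodic delay satisfying (A.2) and a continuous $2\pi$-periodic signal $w$, with $|w|\equiv1$, such that $|(E_\tau w)(t)|\ge\frac12\ln N$ for all $t$.*

*(b) For all $c\in[0,h]$, $\|E_c\|\le\kappa_1\ln(2/r)$, where $\kappa_1$ is an absolute constant.*

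*Proof.* We use complex signals and identify $\mathbb C$ with $\mathbb R^2$. Let $k$ consist of two $N\times N$ blocks $k^+$ and $k^-$, stacked vertically, with entries

$$
k^\pm_{mn}(\sigma)=1_{m>n}\,\frac{(\pm1)^{m-n}}r\exp\Big[i\Big(n\pm\frac{m-n}r\Big)\sigma\Big].
$$

Each of the $N(N-1)$ nonzero entries is realized by one planar rotation.

(a) Let $\vartheta$ be $2\pi$-periodic, with $\vartheta=t$ on $[\pi/2,3\pi/2]$ and $\vartheta=3\pi-t$ on $[3\pi/2,5\pi/2]$. Put $\tau=r\vartheta$ and $w_n(t)=N^{-1/2}e^{int}$.

Use the block $k^+$ while $\vartheta$ rises and the block $k^-$ while it falls. In either case, $(\pm1)^le^{-ilt}=e^{\mp il\vartheta}$ for every integer $l$. Direct integration, with $l=m-n$, shows that the $m$-th output of the chosen block is

$$
N^{-1/2}e^{imt}\sum_{l=1}^{m-1}\frac{1-e^{\mp il\vartheta}}{\pm il}. \tag{14}
$$

For $\vartheta\in[\pi/2,3\pi/2]$ and every $j\ge1$,

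$$
\sum_{l=1}^j\cos l\vartheta=\frac{\sin((j+\frac12)\vartheta)}{2\sin(\vartheta/2)}-\frac12<\frac14 .
$$

Summation by parts gives $\sum_{l<m}l^{-1}\cos l\vartheta\le1/4$. For $m\ge2$ we also have $\sum_{l<m}l^{-1}-\ln m\ge1-\ln2>1/4$. Thus (14) has modulus at least $N^{-1/2}\ln m$, and

$$
|(E_\tau w)(t)|\ge\Big(\frac1N\sum_{m=1}^N\ln^2m\Big)^{1/2}\ge\frac{\ln N!}N\ge\frac{\ln N}2 .
$$

(b) Fix $c$, a frequency $\omega$, and one of the two signs. Up to conjugation and sign changes of rows and columns, the frequency response $\int_0^ck^\pm(\sigma)e^{-i\omega\sigma}d\sigma$ has entries $1_{m>n}F_{mn}$, where

$$
F_{mn}=\int_0^{c/r}e^{i(m-\lambda_n)\nu}d\nu,\qquad \lambda_n=n\mp r(n-\omega).
$$

We use the Montgomery–Vaughan inequality [21]. It states that if the real numbers $\lambda_n$ are separated by at least $\Delta$, then

$$
\int_0^T\Big|\sum_na_ne^{-i\lambda_n\nu}\Big|^2d\nu\le\Big(T+\frac{2\pi}\Delta\Big)\sum_n|a_n|^2 .
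$$

Here $T=c/r\le3\pi/2$ and $\Delta=1/2$. Combining this with Bessel's inequality on $[0,2\pi]$ gives $\|F\|^2\le11\pi^2$.

Now write

$$
1_{m>n}F_{mn}=1_{\lambda_n>n}F_{mn}+X_{mn}.
$$

The first term is $F$ with some columns set to zero, so its norm is at most $\|F\|$. The entry $X_{mn}$ vanishes unless $\lambda_n\le n<m$ or $m\le n<\lambda_n$. In both of these cases,

$$
|m-\lambda_n|=|m-n|+r|n-\omega|.
$$

Since $|F_{mn}|\le\min\{3\pi/2,\ 2/|m-\lambda_n|\}$, it follows that

$$
|X_{mn}|\le\frac{12}{2+|m-n|+r|n-\omega|}\le\frac{12}{|\xi-\zeta|+r|\zeta-\omega|}
$$

for all $\xi\in[m,m+1)$ and $\zeta\in[n,n+1)$.

Identify vectors with step functions and translate by $\omega$. Then $\|X\|\le12\|Y\|$, where $Y$ acts on $L^2(\mathbb R)$ by

$$
(Yg)(\zeta)=\int_{\mathbb R}\frac{g(\xi)\,d\xi}{|\xi-\zeta|+r|\zeta|}=\int_{\mathbb R}\frac{g(\nu\zeta)\,d\nu}{|\nu-1|+r}.
$$

By Minkowski's inequality,

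$$
\|Y\|\le\int_{\mathbb R}\frac{|\nu|^{-1/2}\,d\nu}{|\nu-1|+r}.
$$

The region $|\nu-1|\le1/2$ contributes at most $2\sqrt2\ln(1/r)$. The remaining region contributes at most an absolute constant. These bounds are uniform in $c$, $\omega$ and the sign, which proves (b). $\square$

**Theorem 4.** *There is an absolute constant $\kappa_2>0$ such that $\Pi_{\rm LQ}(p,r)\ge\kappa_2\Lambda(p,r)$ for all $p\ge1$ and $r\in(0,1)$.*

*Proof.* First take $A=0$ and $B=D=I$, for which the LQ gain is $K=I$. By (5), $\gamma\le\sqrt{1+(1+h)^2}$. With $\tau\equiv h$ and a constant unit input $w$, the state has exactly this norm. Lemma 1(b) gives $\Pi_{\rm LQ}(p,r)\ge1$. This settles $p\le3$, where $\Lambda<3$.

Let $p\ge4$. We may assume $r\le1/2$, because $\Pi_{\rm LQ}$ is nondecreasing in $r$ and $\Lambda(p,r)\le2\Lambda(p,1/2)$. Choose the largest $N$ with $2N(N-1)\le p$. Then $N\ge2$ and $p<2N(N+1)\le N^4$.

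Take the kernel of Lemma 3 and pad its realization with zeros to order $p$. For $\varepsilon,\beta>0$, put

$$
C_\varepsilon=\begin{bmatrix}C_0\\ \varepsilon I\end{bmatrix},\qquad Q=C_\varepsilon^TC_\varepsilon\ge\varepsilon^2I,
$$

and define the plant by

$$
A=Q^{1/2}\Omega Q^{-1/2},\qquad B=\beta Q^{1/2}C_\varepsilon^T,\qquad D=Q^{1/2}D_0 .
$$

The matrix $B$ has full row rank, so $(A,B)$ is controllable. For $P=Q^{-1}/\beta$ we have

$$
A^TP+PA=0,\qquad K=B^TP=C_\varepsilon Q^{-1/2},\qquad K^TK=I.
$$

Hence $P$ solves (4), and $K$ is the LQ gain. Furthermore,

$$
Ke^{A\sigma}D=\begin{bmatrix}C_0e^{\Omega\sigma}D_0\\ \varepsilon e^{\Omega\sigma}D_0\end{bmatrix},\qquad\bar A=A-\beta Q .
$$

The added rows preserve Lemma 3(a), and they increase each $\|E_c\|$ by at most $\varepsilon h\|D_0\|$. When $\beta\varepsilon^2>\|A\|$, the form of $\bar A$ gives

$$
\|G_0\|\le\frac{\sqrt2\,\|D\|}{\beta\varepsilon^2-\|A\|}.
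$$

Choose $\varepsilon$ small and then $\beta$ large. Since $H$ is an isometry, (6) yields $\gamma\le\kappa_1\ln(2/r)+1$.

For the periodic signals of Lemma 3(a), the state $x=G_\tau w$ satisfies

$$
\tfrac12\ln N\le|E_\tau w|=|x_1+Kx_2|\le\sqrt2\,|x|
$$

at all times. By Lemma 1(b),

$$
\Pi\ge\frac{\ln N}{2\sqrt2\,(\kappa_1\ln(2/r)+1)}\ge\frac{\ln p}{8\sqrt2\,(\kappa_1+1)\ln(2/r)} .
$$

Combining this with $\Pi_{\rm LQ}\ge1$ proves the theorem. $\square$

The four theorems answer the question posed in Section 2.

**Corollary 1.** *For every $p\ge1$ and $r\in(0,1)$,*

$$
\sqrt p\le\Pi_{\rm all}(p,r)\le1+4\sqrt p,\qquad
\kappa_2\Lambda(p,r)\le\Pi_{\rm LQ}(p,r)\le43\Lambda(p,r).
$$

For example, if $r\le p^{-\epsilon}$ for a fixed $\epsilon>0$, the loss for the LQ surface is bounded independently of the dimension. Under the same rate bound, the worst loss over all surfaces is still at least $\sqrt p$.

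## 6 Numerical Example

Corollary 1 describes the worst case, and a particular plant may lose much less. Consider the uncertain plant and surface simulated in [7]:

$$
A=1,\quad B=-3,\quad K=-5,\quad D=[\,0.4\ \ 0.4\,].
$$

Take $h=0.5$ and $r=0.1$, which cover the delay used there. Here $\bar A=-14$.

For constant delays, (5) shows that the gains from the scalar signal $Dw$ to $\hat x_2$ and $\tilde x_2$ are at most

$$
g_1=e^{0.5}/14,\qquad g_2=e^{0.5}-1,
$$

respectively. Both are attained, with the same sign, at $c=0.5$ and zero frequency. Therefore

$$
\gamma=\|D\|\sqrt{25g_1^2+(g_1+g_2)^2}\approx0.5468 .
$$

Lemma 1(b), applied with constant signals, gives $\delta^*\le1/\gamma<1.83$.

For a varying delay, the map $v\mapsto(1-\dot\tau)\,v\circ\phi$ has norm at most $\sqrt{1+r}$, and the bound $g_2$ remains valid. Replacing $g_1$ by $\sqrt{1.1}\,g_1$ gives $\|G_\tau\|<0.56$. Hence

$$
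1.78<\delta^*<1.83 .
$$

This certifies the sliding dynamics at the uncertainty level $\bar\delta=1$ simulated in [7].

The example also shows that the condition in [7, Corollary 1] needs amending. With its free Razumikhin constant close to one, that condition admits $\bar\delta=2.67$ for this plant. However, at the constant delay $0.5$, a constant linear uncertainty of norm $1/\gamma\approx1.829$ already produces a nonzero equilibrium. The discrepancy arises where $|x|$ is bounded by a multiple of $|\hat x_2|$ without the prediction error $\tilde x_2$.

## 7 Conclusions

This paper determined, up to absolute constants, how much of the constant-delay $H_\infty$ margin of a predictor-based sliding motion can be lost to a known, rate-bounded delay. The worst-case loss has order $\sqrt p$ over all stabilizing surfaces and order $1+\ln p/\ln(2/r)$ for the LQ surface with unit weights. A frequency sweep over constant delays therefore gives a stability certificate for all admissible varying delays.

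The constants were not optimized, and the stated LQ bound improves on the general one only for large $p$. The lower bounds use actuator states whose dimension grows with $p$. The best constants and the worst-case loss for single-input plants are left open.
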